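\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\SA}{\mathfrak{S}_A}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\UU}{\mathfrak{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp exponents for conditional covariance matrices recovered from importance-weighted moments, and limits of projection in cross-entropy schemes}
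\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-entropy algorithms reduce an importance sample to its weighted mass, mean and covariance matrix. Beh, Morio and Simatos showed that the weighted covariance matrix may need about $d^{1/\lambda_1}$ samples to approach $\Sigma_A$, the covariance matrix of a standard Gaussian vector of $\R^d$ conditioned on a set $A$. Here $\lambda_1<1$ is the smallest eigenvalue of the auxiliary covariance matrix. We determine how much arbitrary post-processing of the three moments can gain. We work in their model (low-dimensional set, probability bounded below, spiked Gaussian auxiliary density) with $d^{\kappa+o(1)}$ samples. In the worst case the exponent cannot be improved: for $1<\kappa<1/\lambda_1$, no function of the moments is consistent in operator norm over the model. For sets symmetric about the subspace on which the likelihood ratio depends, a second phase transition occurs at $\kappa_*=(1+1/\lambda_1)/2$. For $\kappa>\kappa_*$, an explicit estimator that uses the mean to discard spurious eigenvectors is consistent. For $1<\kappa<\kappa_*$, we give an example with four half-spaces in which every direction computed from the moments is asymptotically orthogonal to a randomly oriented spike of $\Sigma_A$. For convex sets, or with access to the individual samples, the critical exponent is~$1$.
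\end{abstract}

\section{Introduction}

\subsection{Recovering conditional covariance matrices from weighted moments}

This paper asks what an importance sampling estimate of a covariance matrix still reveals about its target when the sample is too small for the estimate to be accurate. Let $f$ be the standard Gaussian density on $\R^d$, and let $A$ be a measurable set with indicator $\xi_A$ and probability $p=\int_A f>0$. Write $\mu_A$ and $\Sigma_A$ for the mean and covariance matrix of $f$ conditioned on $A$. Given i.i.d.\ samples $X_1,\dots,X_n$ from an auxiliary density $g$, put $\ell=f/g$ and $w_i=\ell(X_i)\xi_A(X_i)/n$. One step of the cross-entropy (CE) method computes
\[
\hat p=\sum_i w_i,\qquad \hat\mu=\frac1{\hat p}\sum_i w_iX_i,\qquad \hat\Sigma=\frac1{\hat p}\sum_i w_iX_iX_i^\top-\hat\mu\hat\mu^\top .
\]
Knowing these three quantities amounts to knowing the \emph{moment matrix}
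\[
\cM=\sum_{i=1}^n w_i\bar X_i\bar X_i^\top,\qquad\text{where }\bar x=(1,x)\in\R^{d+1}.
\]

Beh, Morio and Simatos~\cite{BMS} study the idealized version $\hat\Sigma_A=p^{-1}\sum_i w_i(X_i-\mu_A)(X_i-\mu_A)^\top$ of $\hat\Sigma$. Under assumptions recalled below, they prove that it is consistent for $n=d^\kappa$ with $\kappa>1/\lambda_1$, where $\lambda_1$ is the smallest eigenvalue of the covariance matrix of $g$. They also give examples in which it diverges for $\kappa<1/\lambda_1$. This negative result concerns one estimator. High-dimensional CE schemes project $\hat\Sigma$ before using it~\cite{EMS21,EMS24}, and~\cite{BMS} points to eigenvalue shrinkage as a source of further improvements. The divergence is caused by a part of $\hat\Sigma_A$ of rank $o(d)$, so one may hope that such post-processing removes the phase transition. We find the best exponent that any function of $\cM$ can achieve, over three classes of sets.

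Earlier work on the sample size of importance sampling mostly concerns a prescribed estimator, either scalar~\cite{CD,BFMS} or produced by CE~\cite{BSS}. Changing the weights before summing is a classical remedy~\cite{Ionides}, and trimming gives optimal covariance estimators for heavy-tailed data~\cite{OR}, but these methods use the individual observations. Large scalar weights are known to create outlying eigenvalues in elliptical models~\cite{DXYZ}, which can be mistaken for factors~\cite{HXZZ}. Bounded weights that depend on a projection of the sample are studied in~\cite{Peche}, for $n$ proportional to $d$. We know of no earlier lower bound in the model of~\cite{BMS} that holds for all functions of the weighted moments.

\subsection{Notation}

All objects depend on $d$, limits are taken as $d\to\infty$, and ``bounded'' means uniformly in $d$. We always assume that
\[
\log n/\log d\to\kappa\in(0,\infty).
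\]
We write $\Rightarrow$ for convergence in probability and w.h.p.\ for ``with probability tending to one''. The constants $c,C$, and those hidden in $\lesssim$, do not depend on $d$. We write $a\prec b$ if there is a constant $C$ such that w.h.p.\ $a\le(\log d)^Cb$, simultaneously for all values of the free indices. We set $\omega=e^{\sqrt{\log d}}$, which is $d^{o(1)}$ but dominates every power of $\log d$.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $P_V$ is the orthogonal projection on a subspace $V$. For a symmetric matrix $\Sigma$, the matrix $\Sigma\wedge a$ is obtained by replacing each eigenvalue $\nu$ by $\min(\nu,a)$.

A \emph{moment estimator} is a measurable function $\tilde\Sigma$ of $\cM$ with values in the symmetric $d\times d$ matrices. It may depend on $d$, $n$ and $g$, and its computational cost is unrestricted. It is \emph{consistent} if $\|\tilde\Sigma-\Sigma_A\|\Rightarrow0$.

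\subsection{Main results}

We use the three assumptions of~\cite{BMS}.

\begin{assumption}\label{ass:A}
There is a subspace $\SA$ of bounded dimension with $\xi_A=\xi_A\circ P_{\SA}$.
\end{assumption}

\begin{assumption}\label{ass:g}
The density $g$ is that of $N(\mu_g,\Sigma_g)$. The smallest eigenvalue $\lambda_1\in(0,1)$ of $\Sigma_g$ is independent of $d$, and $\|\mu_g\|$, $\|\Sigma_g\|$ and the rank of $\Sigma_g-I$ are bounded.
\end{assumption}

\begin{assumption}\label{ass:p}
The probability $p$ is bounded away from $0$.
\end{assumption}

Our lower bounds use the simplest density allowed by Assumption~\ref{ass:g},
\[
g_\circ=N\big(0,I+(\lambda_1-1)e_1e_1^\top\big),
\]
where $e_1$ is the first basis vector. The first result says that, in the worst case, post-processing does not improve the exponent of~\cite{BMS}.

\begin{theorem}\label{thm:general}
Fix $\lambda_1\in(0,1)$.
\begin{enumerate}
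\item[(i)] Let $g=g_\circ$ and $1<\kappa<1/\lambda_1$. There are an integer $k$ and a constant $c>0$, depending only on $\kappa$ and $\lambda_1$, with the following property. For every moment estimator $\tilde\Sigma$, there is a sequence of sets $A$ with $\dim\SA\le k+1$ and $p\ge1/2$ such that
\[
\P\big(\|\tilde\Sigma-\Sigma_A\|\le c\big)\to0 .
\]
The same holds if $\tilde\Sigma$ is instead any measurable function of $\hat\Sigma_A$.
\item[(ii)] Under Assumptions~\ref{ass:A}--\ref{ass:p}, $\hat\Sigma$ is consistent if $\kappa>1/\lambda_1$.
\end{enumerate}
\end{theorem}

Part (ii) is only the analogue for $\hat\Sigma$ of the positive result of~\cite{BMS}. For part (i), we build sets whose true spikes imitate samples of large weight.

A symmetry of $A$ can prevent this imitation, and a different threshold then appears. Let $\GG=\mathrm{Im}(\Sigma_g-I)+\mathrm{span}(\mu_g)$, so that $\ell=\ell\circ P_\GG$, and let $Q=I-P_\GG$. We call $A$ \emph{symmetric} if $x\in A\Leftrightarrow x-2Qx\in A$. Put
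\[
T_i=P_\GG X_i,\qquad Z_i=QX_i,\qquad S=\sum_iw_iZ_iZ_i^\top,\qquad y=\sum_iw_iZ_i .
\]
Both $S$ and $y$ are blocks of $\cM$. We regard $S$ as an operator on $\GG^\perp$, with orthonormal eigenvectors $v_j$ and eigenvalues $\nu_j$. With $\delta=\omega/\sqrt d$, define
\[
\rho(\nu)=\omega\,\big\|(\nu+\ii\delta-S)^{-1}y\big\| .
\]
This measures the overlap of $\sqrt d\,y$ with the eigenvectors whose eigenvalues lie within about $\delta$ of $\nu$. We \emph{discard} the index $j$ if $\nu_j>\log d$, or if $\nu_j>\hat p$ and $\rho(\nu_j)>\omega^{-1/4}$. The other indices are \emph{kept}, and we set
\begin{equation}\label{eq:estimator}
\hat\Sigma_*=P_\GG\hat\Sigma P_\GG+Q+\sum_{j\text{ kept}}\Big(\frac{\nu_j}{\hat p}-1\Big)v_jv_j^\top .
\end{equation}

\begin{theorem}\label{thm:sym}
Fix $\lambda_1\in(0,1)$ and let $\kappa_*=\frac12\big(1+\frac1{\lambda_1}\big)$.
\begin{enumerate}
\item[(i)] Let $g=g_\circ$, $1<\kappa<\kappa_*$, and fix $K>0$. Draw $u$ uniformly on the unit sphere of $e_1^\perp$, independently of the samples, and let
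\[
A=\big\{x:\ \max(|\langle e_1,x\rangle|,|\langle u,x\rangle|)\ge K\big\}.
\]
This set is symmetric and satisfies Assumptions~\ref{ass:A} and~\ref{ass:p}. Moreover $\Sigma_A=I+\theta_K(e_1e_1^\top+uu^\top)$, where $\theta_K>0$ depends only on $K$ and $\theta_K\to\infty$ as $K\to\infty$. Every unit vector $\tilde u$ that is a measurable function of $\cM$ satisfies
\[
\E\langle\tilde u,u\rangle^2\to0 .
\]
Consequently $\P(\|\tilde\Sigma-\Sigma_A\|\le c)\to0$ for every moment estimator $\tilde\Sigma$ and every fixed $c<\theta_K/2$.
\item[(ii)] Under Assumptions~\ref{ass:A}--\ref{ass:p}, if $A$ is symmetric and $\kappa>\kappa_*$, then $\hat\Sigma_*$ is consistent.
\end{enumerate}
\end{theorem}

The new critical sample size $d^{\kappa_*}$ is the geometric mean of $d$ and $d^{1/\lambda_1}$. In the example, the constant guess $(1+\theta_K/2)I$ has error $\theta_K/2$, so for $1<\kappa<\kappa_*$ no moment estimator does asymptotically better than ignoring the data. For $\kappa_*<\kappa<1/\lambda_1$, the matrix $\hat\Sigma_A$ still diverges, by the main theorem of~\cite{BMS} and~\eqref{eq:intensity} below, and yet $\Sigma_A$ can be recovered from the moments.

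The last result is simpler and completes the picture. Its first assertion is an instance of the known benefit of trimming.

\begin{prop}\label{prop:linear}
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{ass:A}--\ref{ass:p} hold and let $\kappa>1$. The matrix $\hat\Sigma_0$, computed like $\hat\Sigma$ after deleting the samples with $\ell(X_i)>n/(d\omega)$, is consistent. If $A$ is convex, the moment estimator $\hat\Sigma\wedge1$ is consistent.
\item[(ii)] Let $g=g_\circ$ and $\kappa<1$. No function of $(X_i,\xi_A(X_i))_{i\le n}$ is consistent for all sequences of slabs $A=\{|\langle u,x\rangle|\le1\}$ with unit $u\perp e_1$. These slabs are convex and symmetric.
\end{enumerate}
\end{prop}

\section{Limits of projection and shrinkage: a spectral interpretation}

\subsection{Motivation: cross-entropy with projection}

CE with projection chooses a few orthonormal directions, keeps the variances of $\hat\Sigma$ along them, and sets the other variances to~$1$. The two choices compared in~\cite{BMS} are the direction of $\hat\mu$~\cite{EMS21} and an extreme eigenvector of $\hat\Sigma$~\cite{EMS24}. Both give moment estimators, as does any rule that shrinks, caps or selects eigenvalues. Schemes that use gradients, such as~\cite{Uribe}, or that modify individual weights, lie outside this class.

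\subsection{Origin of the exponents}

This subsection is informal, apart from the definition
\[
\beta=\kappa-\frac{\kappa-1}{1-\lambda_1}=\frac{1-\lambda_1\kappa}{1-\lambda_1}.
\]
The values $\kappa=1,\ \kappa_*,\ 1/\lambda_1$ correspond to $\beta=1,\ 1/2,\ 0$. About $d^\beta$ samples have a weight of order $1/d$. Each of them creates a spurious eigenvalue of the same order as a true spike.

Such a sample also contributes a vector of length about $d^{-1/2}$ to the mean, along its own eigenvector. A true spike of a symmetric set in $\GG^\perp$ makes no such contribution, and $\rho$ detects the difference. An asymmetric set can reproduce this contribution, which explains Theorem~\ref{thm:general}.

The spurious eigenvalues are spaced by about $d^{-\beta}$, while independent directions have scalar products of order $d^{-1/2}$. For $\beta>1/2$ the coupling exceeds the spacing, and the true spike mixes with many spurious ones. The same comparison governs the localization transition of the Rosenzweig--Porter model~\cite{RP,vSW}, from which we borrow this intuition. Theorem~\ref{thm:sym} shows that no post-processing can undo the mixing, even with the help of the mean.

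\subsection{Implications for high-dimensional CE schemes}

Under Assumptions~\ref{ass:A}--\ref{ass:p}, the worst-case critical exponents are as follows. The first column comes from the half-space example of~\cite{BMS}, which is convex and symmetric.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Class of sets & $\hat\Sigma_A$ & Best moment estimator & Best estimator\\\hline
Convex & $1/\lambda_1$ & $1$ & $1$\\
Symmetric & $1/\lambda_1$ & $(1+1/\lambda_1)/2$ & $1$\\
All & $1/\lambda_1$ & $1/\lambda_1$ & $1$\\\hline
\end{tabular}
\end{center}
The superlinear cost thus comes from information lost when the samples are summed. A covariance update that is to be consistent over the whole model with a nearly linear sample size must use more than $(\hat p,\hat\mu,\hat\Sigma)$.

These conclusions concern one update, with $g$ and $A$ given, and not the final probability estimate of a multi-step scheme. We do not treat the boundary values of $\kappa$ or the regime $p\to0$. Our integer $k$ in Theorem~\ref{thm:general} grows as $\kappa\uparrow1/\lambda_1$, and we do not determine the exponent for general sets of a prescribed dimension.

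\section{Proofs}

Section~\ref{sub:prelim} gathers the tools. Sections~\ref{sub:general}, \ref{sub:sym} and~\ref{sub:linear} then prove the three results in order.

\subsection{Preliminary results}\label{sub:prelim}

\subsubsection{Light and heavy samples}

Here Assumptions~\ref{ass:A}--\ref{ass:p} hold and $\kappa>1$. Let $P=P_{\SA+\GG}$. The vector $G_i=(I-P)X_i$ is standard Gaussian in $\ker P$ and independent of $PX_i$, which determines $w_i$. Also $\Sigma_A-I=P(\Sigma_A-I)P$. Since $\E\cM=\int_A\bar x\bar x^\top f\preceq I$, both $\mu_A$ and $\Sigma_A$ are bounded.

The indices in $\cH=\{i:\ell(X_i)>n/(d\omega)\}$ are called \emph{heavy}, and the others \emph{light}. The set $\cH$ depends only on the $T_i$. A subscript $0$, as in $\cM_0,\hat\mu_0,\hat\Sigma_0,S_0,y_0$, means that only the light samples are used.

\begin{lemma}\label{lem:light}
We have $\E|\cH|\le d^{\beta+o(1)}$. For some $c>0$, w.h.p.,
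\[
\sum_{i\in\cH}w_i\le d^{-c},\qquad d\sum_{i\notin\cH}w_i^2\le d^{-c},\qquad \|\cM_0-\E\cM\|+|\hat p-p|\lesssim\frac1\omega .
\]
Moreover $\hat\Sigma_0$ is consistent and $\|P(\hat\Sigma-\Sigma_A)P\|\Rightarrow0$.
\end{lemma}

\begin{proof}
Let $1<b<1/(1-\lambda_1)$. Then $bI-(b-1)\Sigma_g^{-1}\succeq cI$. If $g'$ is the density of $PX_1$ or of $T_1$, it follows that
\begin{equation}\label{eq:tilt}
\ell(x)^bg'(x)\le Ce^{-c\|x\|^2}.
\end{equation}
Hence $\E|\cH|\lesssim n(d\omega/n)^b$, and letting $b\uparrow1/(1-\lambda_1)$ gives the first claim. Now take also $b<2$ and put $\eta_i=(1,PX_i)$. By~\eqref{eq:tilt},
\[
\E\sum_{i\in\cH}w_i\|\eta_i\|^2\lesssim\Big(\frac{d\omega}n\Big)^{b-1},\qquad d\,\E\sum_{i\notin\cH}w_i^2\|\eta_i\|^4\lesssim\Big(\frac dn\Big)^{b-1}.
\]
These bounds control the bias and the variance of the block $\sum_{i\notin\cH}w_i\eta_i\eta_i^\top$ of $\cM_0$. They also control the expected squared Frobenius norm of the block $\sum_{i\notin\cH}w_iG_i\eta_i^\top$. For the remaining block, condition on the $\eta_i$. Bernstein's inequality on a $1/4$-net of the sphere gives w.h.p.
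\[
\Big\|\sum_{i\notin\cH}w_i\big(G_iG_i^\top-(I-P)\big)\Big\|\lesssim\Big(d\sum_{i\notin\cH}w_i^2\Big)^{1/2}+d\max_{i\notin\cH}w_i\lesssim\frac1\omega .
\]
The claims follow from Markov's inequality and Assumption~\ref{ass:p}.
\end{proof}

\begin{lemma}\label{lem:cap}
We have $\|\hat\Sigma\wedge1-\Sigma_A\wedge1\|\Rightarrow0$ and $\|S\wedge p-S_0\wedge p\|\Rightarrow0$.
\end{lemma}

\begin{proof}
The map $\Sigma\mapsto\Sigma\wedge1$ is uniformly continuous on positive semidefinite matrices, uniformly in the dimension. Indeed, $\min(x,1)$ is a uniform limit on $[0,\infty)$ of polynomials in $1/(1+x)$.

Let $\pi=\sum_{i\in\cH}w_i/\hat p$, so that $\pi\Rightarrow0$. By the law of total covariance, $\hat\Sigma=(1-\pi)\hat\Sigma_0+\Theta$, where $\Theta\succeq0$ has its range in $V=\mathrm{span}(X_i-\hat\mu_0:i\in\cH)$. The matrix with columns $X_i-\hat\mu_0$, $i\in\cH$, differs from the one with columns $G_i$ by $\prec|\cH|^{1/2}$ in norm. As $\beta<1$, w.h.p.\ $|\cH|\le d^{1-c}$ and the latter matrix has smallest singular value at least $\sqrt d/2$. Since $PG_i=0$, we get $\|PP_V\|\prec(|\cH|/d)^{1/2}$.

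So $\Sigma'=I+P_{V^\perp}(\Sigma_A-I)P_{V^\perp}$ satisfies $\|\Sigma'-\Sigma_A\|\Rightarrow0$ and $\|\hat\Sigma-\Sigma'-\Theta\|\Rightarrow0$. The matrices $\Sigma'$ and $\Theta$ are block diagonal along $V\oplus V^\perp$, and $(\Sigma'+\Theta)\wedge1=\Sigma'\wedge1$. This proves the first claim. The same argument applies to $S/p$, with $V=\mathrm{span}(Z_i:i\in\cH)$ and with $\E S/p$ in place of $\Sigma_A$. Since $\|S_0-\E S\|\Rightarrow0$, it gives the second claim.
\end{proof}

\subsubsection{A comparison principle}\label{sub:comparison}

The two lower bounds share the following setting, in which $g=g_\circ$ and $\kappa>1$. Put $D=d-1$ and write $x=(t,z)\in\R\times\R^D$ and $X_i=(T_i,Z_i)$. Then $\ell(t)=\lambda_1^{1/2}\exp\big(\frac{1-\lambda_1}{2\lambda_1}t^2\big)$, and the density $g_T$ of $T_i$ is proportional to $\ell^{-1/(1-\lambda_1)}$. A change of variable shows that, uniformly on compact subsets of $(0,\infty)$,
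\begin{equation}\label{eq:intensity}
\text{the points } d\,\ell(T_i)/n,\ i\le n,\text{ have intensity }d^{\beta+o(1)} .
\end{equation}

Fix $K>0$ and $q\in(0,1)$. Let $\xi_i=1$ if $|T_i|\ge K$, and let $\xi_i$ be an independent Bernoulli$(q)$ variable otherwise. Let $\cF$ be the $\sigma$-field generated by all the $(T_i,\xi_i)$. Put
\[
w_i=\ell(T_i)\xi_i/n,\qquad h(t)=(1,t)^\top,\qquad h_i=h(T_i),\qquad\cI=\{i:|T_i|<K,\ \xi_i=1\}.
\]
For $|T_i|\ge K$ the $Z_i$ are independent standard Gaussian vectors, and we set
\[
\cN=\sum_{i:|T_i|\ge K}w_i\bar X_i\bar X_i^\top .
\]
Let $\cE$ be the space of symmetric matrices on $\R^2\oplus\R^D$ whose upper left $2\times2$ block vanishes, with the Frobenius norm. Matrices defined on a subspace are extended by zero.

The next lemma shows that $\cN$ smooths every direction of $\cE$ at scale $n^{-1/2}$. It relies on the basic integration by parts formula of Malliavin calculus~\cite[Proposition~1.3.1]{Nualart}: for a vector field $V$ in the Gaussian Sobolev space $W^{1,2}$, there is a random variable $\mathrm{d}^*V$, linear in $V$, such that for every $\phi\in W^{1,2}$
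\begin{equation}\label{eq:malliavin}
\E\langle\nabla\phi,V\rangle=\E[\phi\,\mathrm{d}^*V]\qquad\text{and}\qquad\E(\mathrm{d}^*V)^2\le\E\|V\|_F^2+\E\|\nabla V\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:smooth}
Fix $J\ge1$. The following holds on an event of $\cF$ of probability $1-o(1)$. For every smooth compactly supported $F_0$ with $|F_0|\le1$, the derivative tensors along $\cE$ of $F=\E[F_0(\cdot+\cN)\mid\cF]$ satisfy everywhere
\[
\|\nabla^jF\|_F\le Cn^{j/2},\qquad 1\le j\le J .
\]
In particular, for $\Gamma\in\cE$, the conditional laws of $\cN$ and $\cN+\Gamma$ are within $C\sqrt n\|\Gamma\|_F$ in total variation. Both statements remain true if we also condition on the $Z_i$ with $|T_i|>K+1$.
\end{lemma}

\begin{proof}
W.h.p.\ we can select $J$ disjoint groups of indices, each with $m=\lfloor cn\rfloor$ values $T_i$ in $[K,K+1]$ and $m$ values in $[-K-1,-K]$. Condition on $\cF$ and consider one group. Its contribution to $\cN$ is $N=XWX^\top$. Here $W$ is diagonal with $cI\preceq nW\preceq CI$. The first two rows of $X$ form a fixed matrix $H$ with $HH^\top\succeq cnI$, and the other rows form a standard Gaussian $D\times2m$ matrix $G$.

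We first check that $\E\|N^{-1}\|^2\le C$. The restriction of $G$ to $\ker H$ is a standard Gaussian $D\times(2m-2)$ matrix. Let $s$ be its smallest singular value. By~\cite[Proposition~10.4]{HMT}, $\P(1/s\ge te\sqrt{2m-2}/L)\le t^{-L}$ for $t\ge1$, where $L=2m-1-D$. As $n\gg d$, each fixed moment of $\sqrt n/s$ is bounded, and so is each fixed moment of $\|G\|/\sqrt n$. If $x=H^\top a+G^\top b$, then $\|b\|\le\|x\|/s$ and $\sqrt n\|a\|\lesssim\|x\|+\|G\|\|b\|$. Hence $\|N^{-1}\|^{1/2}\lesssim1+(\sqrt n+\|G\|)/s$, which gives the bound.

Write $\Gamma\in\cE$ as $\Gamma'+\Gamma'^\top$, where $\Gamma'$ consists of the lower left block of $\Gamma$ and half of its lower right block. The first two rows of $V=\Gamma'N^{-1}X$ vanish, so $V$ is a vector field in the variable $G$. The derivative of $N$ along $V$ is exactly $\Gamma$. The differential of $V$ is
\[
E\mapsto\Gamma'N^{-1}E\,(I-WX^\top N^{-1}X)-(\Gamma'N^{-1}XW)\,E^\top(N^{-1}X).
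\]
We have $\|N^{-1}X\|^2\lesssim n\|N^{-1}\|$ and $\|WX^\top N^{-1}X\|\lesssim1$. A map $E\mapsto BEB'$ has Frobenius norm at most $\|B\|_F\|B'\|_F$. Therefore $\E\|V\|_F^2+\E\|\nabla V\|_F^2\lesssim n\|\Gamma\|_F^2$. The field $V$ is smooth outside an algebraic set of codimension at least two, so it belongs to $W^{1,2}$. By~\eqref{eq:malliavin}, there is a random element $\mathcal S$ of $\cE$ with
\[
\E\,\partial_\Gamma F_0(\cdot+N)=\E[F_0(\cdot+N)\langle\mathcal S,\Gamma\rangle],\qquad\E\langle\mathcal S,\Gamma\rangle^2\le Cn\|\Gamma\|_F^2 .
\]
Use a different group for each derivative. This gives independent $\mathcal S_1,\dots,\mathcal S_j$ such that, for every tensor $\mathcal T$,
\[
|\langle\mathcal T,\nabla^jF\rangle|^2\le\E\langle\mathcal T,\mathcal S_1\otimes\dots\otimes\mathcal S_j\rangle^2\le(Cn)^j\|\mathcal T\|_F^2 .
\]
Only samples with $K\le|T_i|\le K+1$ were used, which proves the last statement.
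\end{proof}

From now on, fix an integer $J$ with $J(\kappa-1)>2\kappa$. Let $\UU\subset\R^D$ be a deterministic subspace of fixed dimension, and let $a=(a_i)_{i\in\cI}$ be a random family in $\UU$. For $i\in\cI$ let $Z_i=a_i+G_i$, where now the $G_i$ are independent standard Gaussian vectors of $\UU^\perp\subset\R^D$. We take $a$, $(G_i)$ and $\cN$ independent given $\cF$. With $\eta_i=(h_i,a_i)\in\R^2\oplus\UU$, the resulting moment matrix is
\[
\cM[a]=\cN+\cK[a]+\cR[a],
\]
where
\[
\cK[a]=\sum_{i\in\cI}w_i\eta_i\eta_i^\top,\qquad\cR[a]=\sum_{i\in\cI}w_i\big(G_i\eta_i^\top+\eta_iG_i^\top+G_iG_i^\top\big).
\]
Fix $\varsigma>0$. We call $a$ \emph{balanced} if $\sum_\cI\|a_i\|^2=O_\P(n)$ and, for $2\le j\le J$,
\begin{equation}\label{eq:balanced}
\sum_{i\in\cI}w_i^ja_ih_i^\top=O_\P(n^{1/2-j}),\qquad\sum_{i\in\cI}w_i^j(a_ia_i^\top-\varsigma^2I_\UU)=O_\P(n^{1/2-j}).
\end{equation}
No condition is imposed for $j=1$, which is the power that determines $\Sigma_A$.

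\begin{lemma}\label{lem:compare}
Let $a$ and $a'$ be balanced. Assume that, given $\cF$, the $a_i'$ are independent Gaussian vectors with covariance $I_\UU$ and uniformly bounded means. Let $\Delta\in\cE$ be deterministic and supported on $\R^2\oplus\UU$, with $\cK[a]-\cK[a']-\Delta=O_\P(n^{-1/2})$. Then, for every sequence of measurable functions $F_0$ with values in $[0,1]$,
\[
\E F_0(\cM[a']+\Delta)\to0\qquad\text{implies}\qquad\E F_0(\cM[a])\to0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the high-dimensional blocks.} Let $a''$ be an independent family of i.i.d.\ $N(0,\varsigma^2I_\UU)$ vectors. It is balanced. We claim that, given $(\cF,a,a'')$, the laws of $\cN+\cR[a]$ and $\cN+\cR[a'']$ are within $o_\P(1)$ in total variation.

Put $a(s)=a''\cos s+a\sin s$, and define $\eta_i(s)$ accordingly. Conditioning on $a$ shows that $\sum w_i^ja_ia_i''^\top=O_\P(n^{1/2-j})$. With~\eqref{eq:balanced}, this gives
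\begin{equation}\label{eq:path}
\sup_s\Big\|\frac{d}{ds}\sum_{i\in\cI}w_i^j\eta_i(s)\eta_i(s)^\top\Big\|=O_\P(n^{1/2-j}),\qquad2\le j\le J .
\end{equation}
Take any $F$ as in Lemma~\ref{lem:smooth}. View $F(\cR[a(s)])$ as a function of $R=\sum w_iG_i\eta_i^\top$ and $M=\sum w_iG_iG_i^\top$. Let $\partial_\alpha$ be the gradient with respect to column $\alpha$ of $R$. Let $\partial_M$ be the symmetric matrix of derivatives with respect to $M$, normalized so that $dF=\tr(dM\,\partial_M)F$. In this step, $\E$ integrates over the $G_i$ only. For a smooth vector-valued function $\Phi$ of $(R,M)$ with bounded derivatives, Gaussian integration by parts gives
\[
\E[G_i^\top\Phi]=w_i\sum_\gamma\eta_{i\gamma}\E[\partial_\gamma^\top\Phi]+2w_i\E[G_i^\top\partial_M\Phi].
\]
Apply this $J-1$ times in $\frac d{ds}\E F=\sum_{i,\alpha}w_i\dot\eta_{i\alpha}\E[G_i^\top\partial_\alpha F]$. Since $\partial_\gamma^\top\partial_M^{j-2}\partial_\alpha$ is symmetric in $(\alpha,\gamma)$, we obtain
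\begin{align*}
\frac d{ds}\E F={}&\sum_{j=2}^J2^{j-3}\sum_{\alpha,\gamma}\frac d{ds}\Big(\sum_iw_i^j\eta_{i\alpha}\eta_{i\gamma}\Big)\,\E[\partial_\gamma^\top\partial_M^{j-2}\partial_\alpha F]\\
&+2^{J-1}\sum_{i,\alpha}w_i^J\dot\eta_{i\alpha}\,\E[G_i^\top\partial_M^{J-1}\partial_\alpha F].
\end{align*}
Up to constant factors, $\partial_\gamma^\top\partial_M^{j-2}\partial_\alpha F$ is a sum of at most $d^{j-1}$ distinct entries of $\nabla^jF$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:smooth}, it is $O(d^{(j-1)/2}n^{j/2})$. In the same way, $|G_i^\top\partial_M^{J-1}\partial_\alpha F|\lesssim\|G_i\|d^{(J-1)/2}n^{J/2}$. Using~\eqref{eq:path} and $w_i\lesssim1/n$ on $\cI$, we get, uniformly in $s$ and $F$,
\[
\frac d{ds}\E F=O_\P\Big(\sum_{j=2}^J(d/n)^{(j-1)/2}+n(d/n)^{J/2}\Big)=o_\P(1).
\]
Integrating over $[0,\pi/2]$ proves the claim. It holds for $a'$ as well.

\emph{Step 2: the low-dimensional block.} Let $\cE_\UU$ be the space of matrices of $\cE$ supported on $\R^2\oplus\UU$. Its dimension is fixed. Put $\bar\cK=\E[\cK[a']\mid\cF]+\Delta$ and
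\[
\Psi(\Gamma)=\E\big[F_0(\cN+\bar\cK+\Gamma/\sqrt n+\cR[a''])\,\big|\,\cF\big],\qquad\Gamma\in\cE_\UU .
\]
By Lemma~\ref{lem:smooth}, w.h.p.\ $\Psi$ is $C$-Lipschitz. Set $Y=\sqrt n(\cK[a]-\bar\cK)$ and $Y'=\sqrt n(\cK[a']+\Delta-\bar\cK)$. Step~1 gives
\[
\E F_0(\cM[a])=\E\Psi(Y)+o(1),\qquad\E F_0(\cM[a']+\Delta)=\E\Psi(Y')+o(1).
\]
Given $\cF$, $Y'$ is a sum of independent centered terms with third moments $O(n^{-3/2})$. If $\Gamma\in\cE_\UU$ has lower blocks $\Gamma_1,\Gamma_2$ and $a_i'$ has mean $m_i$, the conditional variance of $2a_i'^\top\Gamma_1h_i+a_i'^\top\Gamma_2a_i'$ is
\[
4\|\Gamma_1h_i+\Gamma_2m_i\|^2+2\|\Gamma_2\|_F^2\gtrsim\|\Gamma_1h_i\|^2+\|\Gamma_2\|_F^2 .
\]
W.h.p.\ $\sum_\cI h_ih_i^\top\succeq cnI$, so the conditional covariance of $Y'$ lies between $cI$ and $CI$. Fix $r,\varepsilon>0$. By the central limit theorem, w.h.p.\ every ball of radius $\varepsilon$ centered in $\{\|\Gamma\|_F\le r\}$ contains $Y'$ with conditional probability at least $c(r,\varepsilon)>0$. As $\Psi$ is nonnegative and Lipschitz, $\E\Psi(Y')\to0$ forces $\sup_{\|\Gamma\|_F\le r}\Psi(\Gamma)\Rightarrow0$ for every $r$. Finally $Y=Y'+O_\P(1)$ is tight, so $\E\Psi(Y)\to0$.
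\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sub:general}

\subsubsection{Lower bound}

We use Section~\ref{sub:comparison} with $K=1$, $q=1/2$ and $\varsigma=1$. Since $\beta>0$, we can fix $k$ with $k\beta>3(\kappa+1)$. Let $\cM^\circ$ be the moment matrix obtained when all the $Z_i$ are standard Gaussian and independent of $\cF$. For $\Delta\in\cE$, let $\Delta_1$ and $\Delta_2$ be its lower left and lower right blocks.

\emph{Step 1: a set that imitates an additive perturbation.} We hide a perturbation by moment matching, a familiar device in lower bounds (see for instance~\cite{DKS}). Here the matching is against the powers of the weight.

The functions $\ell(t)^j$ and $t\ell(t)^j$, $1\le j\le J$, are linearly independent on $(-1,1)$, and step functions are dense in $L^2$. So there is a step function $\psi=(\psi_0,\psi_1)^\top$ with
\[
\int_{-1}^1\ell(t)^j\psi(t)h(t)^\top g_T(t)\,dt=\begin{cases}I_2&\text{if }j=1,\\0&\text{if }2\le j\le J.\end{cases}
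\]
Let $\dim\UU=k$ and let $\gamma$ be the standard Gaussian measure on $\UU$. By Lyapunov's convexity theorem, the range of $B\mapsto\int_B(1,a,aa^\top-I)\,d\gamma(a)$ over Borel sets equals the set of integrals $\int\chi(a)(1,a,aa^\top-I)\,d\gamma(a)$ with $0\le\chi\le1$. The distinct coordinates of the integrand are linearly independent. Perturbing $\chi=1/2$ therefore shows that this range contains a neighborhood of $(1/2,0,0)$.

Hence there is $\theta>0$, independent of $d$, with the following property. If $\Delta\in\cE$ is supported on $\R^2\oplus\UU$ and $\|\Delta\|\le3\theta$, there are sets $B_t\subset\UU$, piecewise constant in $t$, with
\[
\gamma(B_t)=\tfrac12,\qquad\int_{B_t}a\,d\gamma=\Delta_1\psi(t),\qquad\int_{B_t}(aa^\top-I)\,d\gamma=\psi_0(t)\Delta_2 .
\]
Define
\[
A_\Delta=\{|t|\ge1\}\cup\{|t|<1,\ P_\UU z\in B_t\}.
\]
This set depends on $k+1$ coordinates, and its probability $p>1/2$ does not depend on $\Delta$ or $d$. Under $f$ conditioned on $A_\Delta$, the mean of $t$ is $0$ and the mean of $z$ is the first column of $\Delta_1/p$. The covariance matrix of $z$ is
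\begin{equation}\label{eq:cov}
I+\Delta_2/p+O(\|\Delta_1\|^2).
\end{equation}

The moment matrix of $A_\Delta$ is $\cM[a]$ with $\xi_i=\xi_{A_\Delta}(X_i)$ and $a_i=P_\UU Z_i$. Similarly, $\cM^\circ=\cM[a']$ for a standard Gaussian family $a'$. The expressions in~\eqref{eq:balanced} are sums of $n$ i.i.d.\ terms with second moments $O(n^{-2j})$. For $a$, by the choice of $\psi$, their expectations vanish when $2\le j\le J$ and equal $\Delta_1$ and $\Delta_2$ when $j=1$. So Lemma~\ref{lem:compare} applies: \emph{events of vanishing probability for $\cM^\circ+\Delta$ have vanishing probability for the moment matrix of $A_\Delta$}.

\emph{Step 2: a perturbation that imitates $k$ samples.} Let $\mathcal J=\{t:\theta\le d\,\ell(t)/n\le2\theta\}$. Independently of $\cM^\circ$, draw $k$ independent \emph{fake} points $X_j^*=(T_j^*,Z_j^*)$ from $g$ conditioned on $t\in\mathcal J$. Let $\Delta$ be the matrix
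\[
\frac1n\sum_{j=1}^k\ell(T_j^*)\bar X_j^*\bar X_j^{*\top}
\]
with its upper left $2\times2$ block set to zero, and let $\UU=\mathrm{span}(Z_j^*)$. On $\mathcal J$ we have $|t|\lesssim\sqrt{\log d}$, and the $Z_j^*/\sqrt d$ are asymptotically orthonormal. So w.h.p.
\begin{equation}\label{eq:good}
\|\Delta\|\le3\theta\qquad\text{and}\qquad\|\Delta_1\|\le d^{-1/4}.
\end{equation}
We claim that every measurable function $\tilde\Delta$ satisfies
\begin{equation}\label{eq:additive}
\P\big(\|\tilde\Delta(\cM^\circ+\Delta)-\Delta_2\|\le\theta/3\big)\to0 .
\end{equation}

By~\eqref{eq:intensity}, the number $N$ of true samples with $T_i\in\mathcal J$ is $d^{\beta+o_\P(1)}$. Pool them with the fake points, in uniformly random order. Given $N$, the pooled points are i.i.d. So, given the pool and the other samples, the set $\cC$ of positions of the fake points is uniform among the $\binom{N+k}k$ possible subsets. W.h.p.\ all pairs in the pool satisfy $|\langle Z_i,Z_j\rangle/d-\mathbf 1_{i=j}|\le d^{-1/3}$. Two distinct values of $\cC$ then give matrices $\Delta_2$ at distance at least $\theta-o(1)$, as one sees by testing on a point that belongs to only one of them. It therefore suffices to show that $\cC$ cannot be identified.

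Given the pool, $\cM^\circ+\Delta$ depends on $\cC$ only through the three entries of its upper left block. We show that these entries are blurred at a polynomial scale. The derivatives of $\ell$, $t\ell$ and $t^2\ell$ are linearly independent on $(2,3)$. Hence there are fixed disjoint compact intervals $I_1,I_2,I_3\subset(2,3)$ of positive length such that
\[
\Upsilon(t_1,t_2,t_3)=\sum_{l=1}^3\ell(t_l)(1,t_l,t_l^2)
\]
is injective on $I_1\times I_2\times I_3$, with Jacobian bounded away from $0$. Let $i_l$ be the first index with $T_{i_l}\in I_l$, which exists w.h.p. Cut each $I_l$ into $d$ equal cells.

Outside the upper left block of $\cM^\circ$, replace each $T_{i_l}$, including in its weight, by the left endpoint of its cell. This changes $\cM^\circ$ by an element of $\cE$ of Frobenius norm $O_\P(1/n)$. By the last statement of Lemma~\ref{lem:smooth}, the probability of identifying $\cC$ changes by $o(1)$.

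Now condition on everything except $\cC$ and the positions of the $T_{i_l}$ within their cells. The modified observation is a function of
\[
\frac1n\Upsilon(T_{i_1},T_{i_2},T_{i_3})-\frac1n\sum_{j=1}^k\ell(T_j^*)\big(1,T_j^*,T_j^{*2}\big).
\]
For large $d$ this vector lies in the unit ball of $\R^3$. Given $\cC$, its density is at most $C(nd)^3$. A rule for guessing $\cC$ partitions the ball into disjoint regions, so it succeeds with conditional probability at most $C(nd)^3/\binom{N+k}k$. This tends to $0$ in probability by the choice of $k$, which proves~\eqref{eq:additive}.

\emph{Step 3: conclusion.} Given a moment estimator $\tilde\Sigma$, let $\tilde\Delta$ be the $z$-block of $p(\tilde\Sigma-I)$. By~\eqref{eq:additive}, there is a deterministic sequence $\Delta$ satisfying~\eqref{eq:good} for which the probability in~\eqref{eq:additive} vanishes. Take $A=A_\Delta$. Step~1 gives $\P(\|\tilde\Delta(\cM)-\Delta_2\|\le\theta/3)\to0$, and~\eqref{eq:cov} gives the result with $c=\theta/4$.

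Finally, let $\tilde\Sigma$ be a function of $\hat\Sigma_A$. Evaluating it at the lower right $d\times d$ block of $\cM/p$ defines a moment estimator, for which we choose $\Delta$ as above. Let $\Delta'$ be $\Delta$ with its first row and column set to zero. This estimator takes the same value at $\cM^\circ+\Delta$ and at $\cM^\circ+\Delta'$, so it also fails for $A=A_{\Delta'}$. For that set $\mu_A=0$, and the block in question is exactly $\hat\Sigma_A$.

\subsubsection{Upper bound}

If $\kappa>1/\lambda_1$ then $\beta<0$. By Lemma~\ref{lem:light}, w.h.p.\ $\cH$ is empty and $\hat\Sigma$ equals the consistent estimator $\hat\Sigma_0$.\qed

\subsection{Proof of Theorem~\ref{thm:sym}}\label{sub:sym}

\subsubsection{Lower bound}

We use Section~\ref{sub:comparison} with $q=\P(|N|\ge K)$ and $\varsigma^2=\E[N^2\mid|N|\ge K]>1$, where $N\sim N(0,1)$. A direct computation gives $p=q(2-q)$, $\mu_A=0$ and the stated form of $\Sigma_A$, with
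\[
\theta_K=\frac{1-q}{2-q}(\varsigma^2-1).
\]
This tends to infinity with $K$ because $\varsigma\ge K$. The assumption $\kappa<\kappa_*$ means that $\beta>1/2$.

\emph{Step 1: an additive spike cannot be found.} Fix $0<r_-<r_+$, and let $v$ be uniform on the unit sphere of $\R^D$ and independent of $(\cF,\cN)$. We claim that there are $\varepsilon_d\to0$ and an event of $\cF$ of probability $1-o(1)$ on which
\begin{equation}\label{eq:lost}
\E\big[\langle\tilde u(\cN+r^2vv^\top),v\rangle^2\,\big|\,\cF\big]\le\varepsilon_d
\end{equation}
for all $r\in[r_-,r_+]$ and all measurable unit vectors $\tilde u$.

Fix $\gamma\in(1/2,\beta)$. By~\eqref{eq:intensity} and Chernoff's bound, w.h.p.\ every subinterval of $[r_-^2/2,2r_+^2]$ of length $d^{-\gamma}$ contains at least $\log d$ of the numbers $dw_i$. Condition on $\cF$ in this event, and fix an integer $L\ge2$.

Let $\chi$ be independent of everything else and distributed as the norm of a standard Gaussian vector of $\R^D$. Put $w_*=r^2/\chi^2$ and $\Xi_1=\chi v$. Then $\Xi_1$ is standard Gaussian and $r^2vv^\top=w_*\Xi_1\Xi_1^\top$. Outside an event of probability $o(1)$, we can select $L+1$ indices with $|dw_i-dw_*|\le d^{-\gamma}$, as a function of $\chi$. Let $B$ have columns $\sqrt{w_i}Z_i$ and let $H$ have rows $\sqrt{w_i}h_i^\top$, over these indices. They contribute the blocks $H^\top H$, $BH$ and $BB^\top$ to $\cN$.

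Replace the columns of $B$ by independent $N(0,w_*I)$ vectors. The Kullback--Leibler divergence is $O(Ld^{1-2\gamma})$, so this costs $o(1)$ in total variation. Choose orthonormal vectors $f_2,\dots,f_L\in\R^{L+1}$ orthogonal to the two columns of $H$, and put $\Xi_j=Bf_j/\sqrt{w_*}$. Then $\Xi=(\Xi_1,\dots,\Xi_L)$ is a standard Gaussian $D\times L$ matrix. The observation equals $w_*\Xi\Xi^\top$ plus a matrix that is independent of $\Xi$ given $\chi$.

Write the singular value decomposition $\Xi=\sum_j\sigma_jx_jo_j^\top$, where the $\sigma_j$ and $x_j$ are functions of $\Xi\Xi^\top$. The matrix $(o_1,\dots,o_L)$ is Haar distributed and independent of $\Xi\Xi^\top$. We have
\[
\chi v=\sum_j\sigma_jo_j(1)x_j,\qquad\chi^2=\sum_j\sigma_j^2o_j(1)^2 .
\]
Given $\Xi\Xi^\top$, the $|o_j(1)|$ and the observation, the signs of the $o_j(1)$ are therefore independent and uniform. Averaging over them gives
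\[
\E\langle\tilde u,v\rangle^2\le\E\max_j\frac{\sigma_j^2o_j(1)^2}{\chi^2}\le\Big(\E\sum_jo_j(1)^4\Big)^{1/2}+o(1)=\Big(\frac3{L+2}\Big)^{1/2}+o(1).
\]
Here we used that $\sigma_j/\chi\Rightarrow1$ and that the maximum is at most $1$. All errors are uniform in $r$ and $\tilde u$, and $L$ is arbitrary. This proves~\eqref{eq:lost}.

\emph{Step 2: a Gaussian mixture contains an additive spike.} For $i\in\cI$ let $m_i=\pm(\varsigma^2-1)^{1/2}$, with signs alternating along the increasing order of the $T_i$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_{i\in\cI}m_i\phi(T_i)\Big|\lesssim\sup_{[-K,K]}(|\phi|+|\phi'|).
\end{equation}
For $U\in\R^D$, let $\cM^U$ be the moment matrix in which the $Z_i$, $i\in\cI$, are independent $N(m_iU,I)$ vectors given $\cF$. Draw $U\sim N(0,I/D)$ independently of $(\cF,\cN)$, and put $u=U/\|U\|$ and $\cW=\{1\le\|U\|^2\le1+n^{-1/2}\}$. We claim that
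\begin{equation}\label{eq:mixture}
\E\big[\langle\tilde u(\cM^U),u\rangle^2\,\big|\,\cW\big]\to0 .
\end{equation}

Define $B$ and $H$ as above, but over $i\in\cI$. Let $W=\mathrm{diag}(w_i)_{i\in\cI}$ and $b=(\sqrt{w_i}m_i)_{i\in\cI}$. By the law of large numbers, $\|b\|$ converges in probability to a constant $r_0>0$. We condition on $\cF$, within an event of probability $1-o(1)$ on which $\|b\|=r_0+o(1)$ and both Lemma~\ref{lem:smooth} and~\eqref{eq:lost} hold, with $r_-=r_0/2$ and $r_+=2r_0$.

After averaging over $U$, the rows of $B$ are i.i.d.\ $N(0,W+bb^\top/D)$. Let $c_*$ be the largest eigenvalue of this covariance matrix, with unit eigenvector $e$ such that $\langle e,b\rangle\ge0$. As $\|W\|\lesssim1/n$,
\[
Dc_*=\langle e,b\rangle^2+De^\top We=r_0^2+o(1),\qquad e=\frac{\langle e,b\rangle}{Dc_*}(I-W/c_*)^{-1}b .
\]
Applying~\eqref{eq:abel} to the two components of $\ell h/(1-\ell/(nc_*))$ gives $\|e^\top H\|\lesssim1/n$.

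The vector $Be\sim N(0,c_*I)$ is independent of $B'=B(I-ee^\top)$. Write $Be=rv$ with $r=\|Be\|$. Then $r$, $v$, $B'$ and $\cN$ are independent, $v$ is uniform, and
\[
BB^\top=r^2vv^\top+B'B'^\top,\qquad BH=B'H+rv\,e^\top H .
\]
For $r\in[r_-,r_+]$, Lemma~\ref{lem:smooth} lets us drop the term $rv\,e^\top H$ at a cost $O(n^{-1/2})$ in total variation, conditionally on $B$. Conditioning on $B'$ and using~\eqref{eq:lost}, we get
\begin{equation}\label{eq:givenr}
\sup_{r\in[r_-,r_+]}\E\big[\langle\tilde u(\cM^U),v\rangle^2\,\big|\,r\big]=o(1).
\end{equation}

It remains to condition on $\cW$. We have $Be=\langle e,b\rangle U+(e^\top We)^{1/2}G$, where $G$ is standard Gaussian and independent of $U$. So, given $\cW$, $\|v-u\|\Rightarrow0$. Expanding the square also gives $\E[|r^2-Dc_*|\mid\cW]\lesssim n^{-1/2}$. For fixed $R>0$ let $\cW'=\{|r^2-Dc_*|\le Rn^{-1/2}\}$. Both $D\|U\|^2$ and $r^2/c_*$ are chi-square variables with $D$ degrees of freedom. Their density gives $\P(\cW)\gtrsim\sqrt{d/n}$ and $\P(\cW')\lesssim R\sqrt{d/n}$. By~\eqref{eq:givenr} and Markov's inequality,
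\[
\E\big[\langle\tilde u,v\rangle^2\,\big|\,\cW\big]\le o(1)\frac{\P(\cW')}{\P(\cW)}+\P(\cW'^c\mid\cW)\le o(1)+\frac CR .
\]
Letting $R\to\infty$ proves~\eqref{eq:mixture}.

\emph{Step 3: back to the set $A$.} Take any deterministic sequence $U$ with $1\le\|U\|^2\le1+n^{-1/2}$, and let $\UU=\mathrm{span}(u)$. The moment matrix of $A$ is $\cM[a]$, where the $\langle a_i,u\rangle$ are i.i.d.\ and distributed as $N$ conditioned on $|N|\ge K$. Also $\cM^U=\cM[a']$ with $\langle a_i',u\rangle\sim N(m_i\|U\|,1)$. Both families satisfy~\eqref{eq:balanced} for all $1\le j\le J$. For $a'$, this uses~\eqref{eq:abel} and $1+m_i^2\|U\|^2=\varsigma^2+O(n^{-1/2})$. So Lemma~\ref{lem:compare} applies with $\Delta=0$ and $F_0=\langle\tilde u(\cdot),u\rangle^2$.

By~\eqref{eq:mixture}, there is a set of values of $U$, of probability $1-o(1)$ given $\cW$, on which $\E[F_0(\cM^U)\mid U]\to0$ uniformly. The lemma applies to every sequence of such values, so $\E[F_0(\cM)\mid u]\to0$ uniformly on this set too. Since $u$ is uniform given $\cW$, we conclude that $\E\langle\tilde u,u\rangle^2\to0$.

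Finally, let $\tilde u$ be a top eigenvector of the compression of $\tilde\Sigma$ to $e_1^\perp$. If $\|\tilde\Sigma-\Sigma_A\|\le c$, then $\theta_K\langle\tilde u,u\rangle^2\ge\theta_K-2c$. This gives the last assertion of (i).

\subsubsection{Upper bound}

Now $\beta<1/2$. Fix $\beta'$ with $\max(\beta,0)<\beta'<1/2$, and put $\tau=1/\log d$. W.h.p.\ $|\cH|\le d^{\beta'}$ and $|\hat p-p|\le\tau$. By symmetry, $Q\mu_A=0$, $Q\Sigma_AP_\GG=0$ and $\E S=pQ\Sigma_AQ$. In view of Lemma~\ref{lem:light} and~\eqref{eq:estimator}, it suffices to prove that, on $\GG^\perp$,
\begin{equation}\label{eq:goal}
\sum_{j\text{ kept}}(\nu_j-\hat p)v_jv_j^\top=S_0-p+o_\P(1).
\end{equation}

\emph{Step 1: the heavy weights are spread out.} For $i\in\cH$ put $s_i=n/(d\ell(X_i))\in(0,\omega)$. Choose $C_0$ such that w.h.p.\ $\|T_i\|\le C_0\sqrt{\log d}$ for all $i$. We claim that, for large $d$ and every measurable $\phi\ge0$,
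\begin{equation}\label{eq:anti}
n\,\E\big[\phi(s_1);\ 1\in\cH,\ \|T_1\|\le C_0\sqrt{\log d}\,\big]\le d^{\beta'}\int\phi .
\end{equation}
Indeed, $\log\ell$ is a quadratic polynomial on $\GG$ with bounded coefficients, so $\langle t,\nabla\log\ell\rangle=2\log\ell+O(1+\|t\|)$. In the region considered, $\log\ell\gtrsim\log d$, so some partial derivative of $\log\ell$ has modulus at least $1$. On a line parallel to that axis, $\log\ell$ is at most two-to-one. The image under $\log\ell$ of Lebesgue measure on the region thus has density at most $(\log d)^C$. By~\eqref{eq:tilt}, the left side of~\eqref{eq:anti} is at most $(\log d)^Cn(d/n)^b\int_0^\omega s^{b-1}\phi(s)\,ds$. Taking $b$ close to $1/(1-\lambda_1)$ proves the claim.

An interval of length $\delta$ therefore contains at most one such $s_i$ on average. By a union bound, w.h.p.\ every interval $[l\delta,(l+1)\delta)$, $l\in\mathbb N$, contains at most $\log d$ of the $s_i$.

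\emph{Step 2: the resolvent of the light part.} Let $\Pi$ be the spectral projection of $S_0$ on $(p+\tau/2,\infty)$. The matrix $\E S-p$ has bounded rank and $\|S_0-\E S\|\lesssim1/\omega$. So w.h.p.\ $\Pi$ has bounded rank and $\|S_0\|$ is bounded. For $\nu\in[p+\tau,\log d]$, put
\[
\zeta=\nu+\ii\delta,\qquad R=(\zeta-S_0)^{-1},\qquad m(\nu)=\frac1d\tr R,\qquad\Lambda_i=s_i-m(\nu).
\]
All bounds below are uniform in $\nu$. We have $\|R(I-\Pi)\|\le2/\tau$ and $\|R\|\le1/\delta$, so $\|R\|_F\prec\sqrt d$. Also $|\mathrm{Im}\,m(\nu)|\gtrsim\delta/\log^2d$. Summing over the intervals of Step~1 gives a harmonic sum, so
\begin{equation}\label{eq:sum}
\sum_{i\in\cH}|\Lambda_i|^{-1}\prec1/\delta .
\end{equation}

As $A$ is symmetric, changing the signs of the $Z_i$ preserves the weights, the matrix $S_0$ and the law of the sample. Averaged over these signs, $\|y_0\|^2$ becomes $\sum_{i\notin\cH}w_i^2\|Z_i\|^2\prec d^{-c}$, and $\|\Pi y_0\|^2$ becomes
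\[
\sum_{i\notin\cH}w_i^2\|\Pi Z_i\|^2\le\frac{\tr(\Pi S_0)}{d\omega}.
\]
Markov's inequality then gives $\|Ry_0\|\le2\|y_0\|/\tau+\|\Pi y_0\|/\delta\prec\omega^{-3/2}$.

Given all the $T_i$ and the light samples, the heavy $Z_i$ are independent standard Gaussian vectors. Put $Y_i=Z_i/\sqrt d$. The Hanson--Wright inequality and Gaussian tail bounds give, for $i,j\in\cH$,
\begin{equation}\label{eq:HW}
\begin{gathered}
|Y_i^\top Y_j-\mathbf 1_{i=j}|+|Y_i^\top RY_j-m(\nu)\mathbf 1_{i=j}|+\|\Pi Y_i\|\prec d^{-1/2},\\
|Z_i^\top Ry_0|\prec\omega^{-3/2}.
\end{gathered}
\end{equation}
Uniformity in $\nu$ follows from a grid of mesh $d^{-5}$, because $R$ is $d$-Lipschitz in~$\nu$.

\emph{Step 3: adding the heavy part.} We reduce to a system indexed by the perturbation, as is usual for low-rank perturbations~\cite{BGN}. Let $Y$ have columns $Y_i$ and let $\Theta=\mathrm{diag}(1/s_i)$, both over the $i\in\cH$ with $X_i\in A$. From here on, $i$ ranges over these indices. Then $S=S_0+Y\Theta Y^\top$ and $\omega y=\omega y_0+\delta Y\Theta\mathbf 1$, where $\mathbf 1$ is the vector of ones. By~\eqref{eq:HW}, $\|Y^\top Y-I\|\prec d^{\beta'-1/2}$.

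Suppose that $(\zeta-S)\phi=x+Y\Theta b'$ for some complex vectors $\phi,x,b'$, and put $c=\Theta(b'+Y^\top\phi)$. Then
\[
\phi=Rx+RYc,\qquad(\Theta^{-1}-Y^\top RY)c=b,\qquad\text{where }b=b'+Y^\top Rx .
\]
By~\eqref{eq:HW}, $|\Lambda_ic_i-b_i|\prec d^{-1/2}\|c\|_1$. Dividing by $|\Lambda_i|$, summing and using~\eqref{eq:sum} gives $\|c\|_1\prec\|b\|_\infty/\delta+\|c\|_1/\omega$. The last term can be absorbed. Therefore, simultaneously for all such vectors,
\begin{equation}\label{eq:system}
\begin{gathered}
\|c\|_1\prec\frac{\|b\|_\infty}\delta,\qquad\max_i|\Lambda_ic_i-b_i|\prec\frac{\|b\|_\infty}\omega,\\
\|c\|_2\prec\|RYc\|\prec\|c\|_2+\frac{\|c\|_1}\omega .
\end{gathered}
\end{equation}
In the second line, the left inequality uses $\|\zeta-S_0\|\prec1$. The right one uses $\|RYc\|\le2\|Yc\|/\tau+\|\Pi Yc\|/\delta$. Put $\sigma(\nu)=\delta(\sum_i|\Lambda_i|^{-2})^{1/2}$. We apply~\eqref{eq:system} three times.

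\emph{(a) The statistic $\rho$ measures $\sigma$.} Take $x=\omega y_0$ and $b'=\delta\mathbf 1$, so that $\|\phi\|=\rho(\nu)$. Then $b_i=\delta(1+Z_i^\top Ry_0)=\delta(1+o(1))$. Hence $\|c\|_2=(1+o(1))\sigma(\nu)$ and $\|c\|_1\prec1$. Since $\|Rx\|\prec\omega^{-1/2}$,
\begin{equation}\label{eq:rho}
\rho(\nu)\prec\sigma(\nu)+\omega^{-1/2}\qquad\text{and}\qquad\sigma(\nu)\prec\rho(\nu)+\omega^{-1/2}.
\end{equation}

\emph{(b) Kept eigenvectors come from the light part.} Let $E$ be the projection on the kept $v_j$ with $\nu_j>p+\tau$. For such a $j$, take $\nu=\nu_j$, $\phi=v_j$, $x=\ii\delta v_j$ and $b'=0$. As $\|RY_i\|\prec1$, we have $\|b\|_\infty\prec\delta$. By~\eqref{eq:system} and~\eqref{eq:rho}, $\|c\|_2\prec\sigma(\nu_j)\prec\omega^{-1/4}$. Now
\[
(\nu_j-S_0)v_j=(S-S_0)v_j=Yc,
\]
so $\|(I-\Pi)v_j\|\prec\omega^{-1/4}$. It follows that w.h.p.\ $\mathrm{rank}\,E\le2\tr(\Pi E)\le2\,\mathrm{rank}\,\Pi$, which is bounded. Consequently
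\begin{equation}\label{eq:kept}
(S-p)E=(S_0-p)\Pi E+o_\P(1).
\end{equation}

\emph{(c) Spikes of the light part are kept.} Let $S_0u=\nu u$ with $\|u\|=1$ and $\nu\ge p+2\tau$. There are boundedly many such eigenvalues. Take $x=\ii\delta u$ and $b'=0$. Then $Rx=u$ and $\|b\|_\infty\prec d^{-1/2}$, so~\eqref{eq:system} gives
\[
\|(S-\nu)(\zeta-S)^{-1}u\|=\|\phi-u\|\prec1/\omega .
\]
Up to $o_\P(1)$, the vector $u$ thus lies in the span of the $v_j$ with $|\nu_j-\nu|\le\delta$. We check that these indices are kept.

Given $\cH$ and the light samples, $\nu$ and $m(\nu)$ are fixed, and the heavy $T_i$ are i.i.d.\ with the law of $T_1$ given $1\in\cH$. By~\eqref{eq:anti}, the conditional expectation of $\sigma(\nu)^2$ on the event $\max_i\|T_i\|\le C_0\sqrt{\log d}$ is at most
\[
\frac{|\cH|}{\E|\cH|}\,d^{\beta'}\int_\R\frac{\delta^2\,ds}{|s-m(\nu)|^2}\prec d^{\beta'}\delta .
\]
As $\beta'<1/2$, Markov's inequality and~\eqref{eq:rho} give $\rho(\nu)\prec\omega^{-1/2}$. By the spectral theorem, $\rho(\nu')\le2\rho(\nu)$ whenever $|\nu'-\nu|\le\delta$. So w.h.p.\ all $j$ with $|\nu_j-\nu|\le\delta$ are kept, and $\|(I-E)u\|\Rightarrow0$.

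\emph{Step 4: conclusion.} The eigenvalues of $S_0$ in $(p,p+2\tau)$ contribute $O(\tau)$ to $S_0-p$. So (c) and~\eqref{eq:kept} give $(S-p)E=S_0-S_0\wedge p+o_\P(1)$. All indices with $\nu_j\le\hat p$ are kept, and $|\hat p-p|\le\tau$. The left side of~\eqref{eq:goal} therefore equals
\[
(S\wedge p-p)+(S-p)E+O(\tau)=S_0-p+(S\wedge p-S_0\wedge p)+o_\P(1).
\]
Lemma~\ref{lem:cap} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:linear}}\label{sub:linear}

The consistency of $\hat\Sigma_0$ is part of Lemma~\ref{lem:light}. If $A$ is convex, the Brascamp--Lieb inequality~\cite{BL} gives $\Sigma_A\preceq I$, so $\hat\Sigma\wedge1$ is consistent by Lemma~\ref{lem:cap}.

For (ii), we have $\Sigma_A=I-\theta uu^\top$ with a constant $\theta>0$. Draw $u$ uniformly on the unit sphere of $e_1^\perp$, and let $\tilde u$ be a bottom eigenvector of the estimator. Given the $X_i$, the vector $\tilde u$ takes at most $2^n$ values, one for each list of labels. By concentration on the sphere, for every fixed $\varepsilon>0$,
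\[
\P(|\langle\tilde u,u\rangle|\ge\varepsilon)\le2^{n+1}e^{-c\varepsilon^2d}\to0 .
\]
An error of at most $\theta/4$ would force $\langle\tilde u,u\rangle^2\ge1/2$. Hence the estimator is inconsistent along some deterministic sequence $u$.\qed

\end{document}
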